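\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\sloppy

\title{Every-Round Optimality of Deterministic Index Algorithms for Constrained Multi-armed Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For constrained bandits with $K$ arms, we construct a deterministic index-based algorithm that uses neither the optimal value nor the horizon and has a near-optimal guarantee for the arm \emph{played} in every round. Suppose that arm $a$ misses optimality or feasibility by $G_a$ and that two of its observations differ with probability $q_a$. Then it is played in round $t$ with probability $\widetilde O((G_a^{-2}+q_a^{-1})/t)$. No deterministic algorithm can drop either term. If the $q_a$ are bounded away from zero, the expected reward shortfall and constraint violation in round $t$ are $\widetilde O(\sqrt{K/t})$, the minimax rate. We then determine the every-round behavior of the standard doubly optimistic UCB index with Gaussian observations. It is asymptotically optimal, but its worst-case loss in a single round is of order $K^{3/4}/\sqrt t$ up to logarithms, which exceeds its average loss by a factor $K^{1/4}$.
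\end{abstract}

\section{Introduction}

A constrained multi-armed bandit (CMAB) has arms $A=\{1,\dots,K\}$. The $n$th play of arm $a$ returns an observation $(X_{a,n},Y_{a,n})$ made of a reward and a cost. Observations are independent across arms and plays, and identically distributed for each arm. Rewards and costs are 1-sub-Gaussian with unknown means $\mu_a,C_a\in[0,1]$. This covers all distributions on $[0,1]$ and Gaussians of unit variance. For a known $C\in[0,1]$, the feasible set $A_f=\{a:C_a\le C\}$ is assumed nonempty, and the optimal value is $\mu^*=\max_{a\in A_f}\mu_a$. The \emph{loss} of arm $a$ is
\[
G_a=\max(\mu^*-\mu_a,\;C_a-C)\in[0,1].
\]
It bounds both the reward shortfall and the constraint violation, and it vanishes exactly on the set $A_f^*$ of optimal feasible arms.

Let $I_t$ be the arm played in round $t$, and let $N_a(t)$, the \emph{count} of $a$, be its number of plays before round $t$. We write $\bar X_{a,n}$ and $\bar Y_{a,n}$ for the means of the first $n$ rewards and costs of $a$. An algorithm is \emph{deterministic and index-based} if it plays the arm with the largest $V_{a,N_a(t)}(t)$, where $V_{a,n}(t)\in[-\infty,\infty]$ is a function of $t$ and the first $n$ observations of $a$ alone. Ties go to the smallest label. An algorithm is \emph{asymptotically optimal} if $\Pr\{I_t\in A_f^*\}\to1$.

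Chang~\cite{chang} asked whether a single deterministic index can combine feasibility and reward so as to be asymptotically optimal. His CAPT algorithm takes $\mu^*$ as an input, and its guarantee concerns a set of arms reported after sampling has stopped. This leaves open how often the arm actually played is wrong, and what can be done in finite time without $\mu^*$. He also pointed out that the probability of playing a given arm in a given round was not understood even for UCB. Cumulative regret bounds do not settle these questions, because a deterministic algorithm may concentrate its few mistakes in predictable rounds. We prove two results.

\emph{An optimal index.} Section~\ref{sec:clo} gives a deterministic index with
\[
\Pr\{I_t=a\}=\widetilde O\left(\frac{G_a^{-2}+q_a^{-1}}{t}\right),\qquad
q_a=\Pr\{(X_{a,1},Y_{a,1})\ne(X_{a,2},Y_{a,2})\},
\]
for every instance, every $a\notin A_f^*$ and every $t$. Here $\widetilde O$ hides powers of $\log t$. The bound does not involve $K$. It allows discrete distributions, ties, and optimal arms that meet the constraint with equality. Both of its terms are necessary.

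\emph{The standard index.} The usual rule for CMAB plays the largest upper confidence bound on reward among the arms that may still be feasible~\cite{chen}. Its loss averaged over $t$ rounds is $\widetilde O(\sqrt{K/t})$. Section~\ref{sec:do} shows, for Gaussian observations, that it satisfies $\Pr\{I_t=a\}=\widetilde O(\sqrt K/(tG_a^2))$ and $E[G_{I_t}]=\widetilde O(K^{3/4}/\sqrt t)$, and that both bounds are attained up to logarithms.

Both results come from one observation. If indices increase with time, the waiting time until all of them fall below a given level can be tested against a sum of \emph{independent} passage times, one for each arm. Every-round bounds then become anti-concentration bounds for this sum. Under the standard index the sum can concentrate: many slightly infeasible arms are ruled out by a nearly fixed time, and the arms that they had masked are then explored all at once. Our index gives the summands a Pareto tail of exponent one. This prevents concentration and costs only a logarithmic factor in the expected number of plays.

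\section{Related Works}

Chang~\cite{changeps} proved asymptotic optimality of a randomized $\epsilon$-greedy strategy for CMAB. CAPT~\cite{chang} extends the thresholding index of Locatelli \emph{et al.}~\cite{locatelli}. Chen \emph{et al.}~\cite{chen} studied the loss $G_a$ and the doubly optimistic rule, and proved logarithmic cumulative bounds. Both indices in this paper use their combination of confidence bounds.

Without constraints, Auer \emph{et al.}~\cite{auer} bounded the error probability of $\epsilon$-greedy in each round, but only the cumulative regret of UCB. Later work describes the cumulative counts of UCB precisely~\cite{fan,han}. Boone~\cite{boone} showed that the classical index policies make their mistakes in bursts. Liu \emph{et al.}~\cite{liu} proved that, outside an event of fixed probability, elimination algorithms play an $\widetilde O(\sqrt{K/t})$-optimal arm in all rounds, and that UCB does not. Such a guarantee does not make the error probability tend to zero. Sukenik and Merlis~\cite{sukenik} study the loss conditional on the history, under a criterion that deterministic algorithms cannot meet. Our criterion averages over the observations. For the randomized Tsallis-INF algorithm, an instance-dependent $O(1/t)$ bound in each round is proved in~\cite{zhan}. We know of no published finite-time bound on the arm played in a given round by a deterministic index algorithm for CMAB.

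Several of our tools are classical. Playing in batches of growing length appears in UCB2~\cite{auer}. Fair bits are extracted by von Neumann's method~\cite{vn}. For indices that do not depend on time, Lemma~\ref{lem:count} is the familiar description of an index policy by passage times~\cite{mandelbaum}. We also use the inequalities of Harris~\cite{harris} and Kesten~\cite{kesten}.

\section{Constrained Lazy Optimism Algorithm}
\label{sec:clo}

\subsection{Algorithm}

In the Constrained Lazy Optimism (CLO) algorithm, an arm can be left only at sparse counts, called checkpoints. Its confidence bounds widen only in sparse rounds, called refresh times. Both are read from the order of the arm's own observations.

Group the observations of $a$ into consecutive pairs. A pair of distinct observations yields one bit, equal to 1 if the first is lexicographically smaller. Let $B_a(n)$ be the number of bits yielded by the first $n$ observations. For $l\ge0$, read the $2l+1$ bits numbered $l^2+1,\dots,(l+1)^2$ as two integers $\rho_{a,l},\sigma_{a,l}$ in the block $[2^l,2^{l+1})$ and one bit $\varepsilon_{a,l}$.
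\begin{itemize}
\item A count $n\in[2^l,2^{l+1})$ is a \emph{checkpoint} of $a$ if $B_a(n)\ge(l+1)^2$, $\varepsilon_{a,l}=1$ and $n=\sigma_{a,l}$. The count $0$ is also a checkpoint.
\item The rounds $\rho_{a,l}$ are the \emph{refresh times} of $a$. Its \emph{stage} in round $u$ is $k_a(u)=\max\{l:\rho_{a,l}\le u\}$. Thus $2^{k_a(u)}\le u<2^{k_a(u)+2}$.
\end{itemize}
With $w(n,k)=\sqrt{8(k+1)/n}$, let
\[
D_{a,n}(k)=\begin{cases}\min(1,\bar X_{a,n}+w(n,k))&\text{if }\bar Y_{a,n}-w(n,k)\le C,\\-\infty&\text{otherwise.}\end{cases}
\]
The index is
\begin{equation}\label{eq:clo}
V_{a,n}(u)=\begin{cases}
+\infty&\text{if $n$ is not a checkpoint of $a$,}\\
2&\text{if $n$ is a checkpoint and }B_a(n)<(k_a(u)+2)^2,\\
\min_{1\le i\le n/2}D_{a,2i}(k_a(u))&\text{otherwise.}
\end{cases}
\end{equation}
It depends only on $u$ and the first $n$ observations. Indeed, let $u\in[2^l,2^{l+1})$, so that $k_a(u)\in\{l-1,l\}$. If $B_a(n)\ge(l+1)^2$, the stage can be computed. If not, one of the first two cases applies whatever the later bits are.

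\medskip
\noindent\textbf{The Constrained Lazy Optimism (CLO) algorithm}
\begin{itemize}
\item[1.] \textbf{Initialization:} Set $t=1$ and $N_a(1)=0$ for all $a\in A$.
\item[2.] \textbf{Loop:}
\begin{itemize}
\item[2.1] Play the arm $I_t$ with the largest index $V_{a,N_a(t)}(t)$ given by~(\ref{eq:clo}).
\item[2.2] Record the observation, increase the count of $I_t$, and set $t\leftarrow t+1$.
\end{itemize}
\end{itemize}
\medskip

At most one arm is away from a checkpoint at any time. Once chosen, an arm is therefore played without interruption until its next checkpoint.

\subsection{Asymptotic Optimality}

From now on $L=\log t$.

\begin{thm}\label{thm:clo}
There is an absolute constant $c$ such that, for every instance, every $t\ge3$ and every $a\notin A_f^*$ with $q_a>0$, CLO satisfies
\[
\Pr\{I_t=a\}\le\frac{c}{t}\left(\frac{L^5}{G_a^2}+\frac{L^6}{q_a}\right).
\]
Hence, if $q_a\ge q>0$ for all $a\notin A_f^*$, then CLO is asymptotically optimal and
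\[
E[G_{I_t}]\le2\sqrt{\frac{cKL^5}{t}}+\frac{cKL^6}{qt}.
\]
\end{thm}
\medskip

These bounds are optimal up to logarithms, even when all arms are feasible. On Bernoulli instances with means in $[1/4,3/4]$, the theorem of Lai and Robbins~\cite{lai} forces $\sum_{u\le t}\Pr\{I_u=a\}=\Omega(L/G_a^2)$ for every algorithm with subpolynomial regret on all Bernoulli instances. The minimax bound of~\cite{auer2} forces $\sum_{u\le t}E[G_{I_u}]=\Omega(\sqrt{Kt})$ on some instance when $t\ge K$.

The term in $q_a$ is the price of determinism. We have $q_a=1$ if the reward or the cost of $a$ has no atoms. If private coin tosses replace the extracted bits, the proof below applies with $q_a=1$ to all distributions. For deterministic algorithms the term is unavoidable, and so is some exclusion of constant arms.

\begin{prop}\label{prop:det}
Consider two arms of cost zero, where arm 1 always pays $1/2$ and arm 2 pays Bernoulli$(p)$, so that $q_2=2p(1-p)$. Suppose that a deterministic algorithm is asymptotically optimal for $p=3/4$. Then it is not asymptotically optimal for $p=0$, and for each $p\in(0,1/4]$ there is a round $t\ge1/(2p)$ with $\Pr\{I_t=2\}\ge1/2$.
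\end{prop}
\begin{IEEEproof}
Let $t_1<t_2<\cdots$ be the rounds in which arm 2 is played if it always returns $0$. If there were only $n$ of them, then for $p=3/4$ the optimal arm would be abandoned with probability at least $4^{-n}$. So the sequence is infinite, which settles $p=0$. For $p>0$ and $n=\lceil1/(2p)\rceil$, we have $t_n\ge n$ and $\Pr\{I_{t_n}=2\}\ge(1-p)^{n-1}\ge1/2$.
\end{IEEEproof}

The proof of the theorem uses two lemmas. The first applies to every index that is nondecreasing in the round.

\begin{lem}\label{lem:count}
Let $V_{b,n}(u)$ be nondecreasing in $u$, and let $R$ be a set of the form $[z,\infty]$ or $(z,\infty]$. Suppose that every play of $b$ in the rounds $[s,u)$ is made with an index in $R$, and that $V_{b,N_b(u)}(u)\notin R$. Then
\[
N_b(u)-N_b(s)=\min\{i\ge0:V_{b,N_b(s)+i}(u)\notin R\}.
\]
\end{lem}
\begin{IEEEproof}
For $N_b(s)\le n<N_b(u)$, arm $b$ was played with count $n$ in some round $v\in[s,u)$. Since $V_{b,n}(u)\ge V_{b,n}(v)$, we have $V_{b,n}(u)\in R$.
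\end{IEEEproof}

Given the state in round $s$, the right side depends only on the observations of $b$. It does not depend on how the plays of different arms were interleaved.

\begin{lem}\label{lem:pareto}
Let $\tau_b$ be finitely many independent variables in $\{0,1,\dots,\infty\}$. Suppose that, for all integers $1\le i\le h$,
\begin{equation}\label{eq:pareto}
\Pr\{\tau_b=h\}\le\frac2h\Pr\{\tau_b\ge h\},\qquad
\Pr\{\tau_b\ge h\}\ge\frac{i}{4h}\Pr\{\tau_b\ge i\}.
\end{equation}
Then $\Pr\{\sum_b\tau_b=j\}=O(L^2/(j+1))$ for $0\le j\le t$.
\end{lem}
\begin{IEEEproof}
Let $h=\lfloor j/(64L^2)\rfloor$. We may assume $h\ge1$. Condition on the set $\{b:\tau_b\ge h\}$, which preserves independence. If the set is nonempty, one summand has all its finite atoms at most $2/h$, and so does the sum.

It remains to bound the probability that the set is empty and the sum is $j$. Let $\lambda=\sum_b\Pr\{\tau_b\ge h\}$. If $\lambda\ge L$, the set is empty with probability at most $1/t$. Otherwise $Z=\sum_b\min(\tau_b,h)$ has mean at most $\sum_{i=1}^h4h\lambda/i\le8hL^2\le j/8$. Since $e^x\le1+2x$ on $[0,1]$,
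\[
\Pr\{Z\ge j\}\le\exp\bigl((2E[Z]-j)/h\bigr)\le e^{-48L^2}\le1/t.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:clo}]
Let $\cU$ be the $\sigma$-field generated by the \emph{unordered} pairs of observations of all arms. It determines every $B_b(n)$ and every $D_{b,2i}(k)$. Given $\cU$, all bits are independent and fair. An arm with $q_b=0$ is given fictitious fair bits, which do not affect its index.

The index~(\ref{eq:clo}) is nondecreasing in $u$, and it depends on $u$ only through the stage. Moreover,
\begin{equation}\label{eq:mono}
V_{a,n'}(u)\ge V_{a,n}(u)\quad\text{whenever $n$ is a checkpoint of $a$ and $n'\le n$.}
\end{equation}

\emph{Step 1: the number of plays of $a$.}
Fix $a^*\in A_f^*$. Call a stage $k$ \emph{faulty} if, for some even $n<2^{k+2}$, the mean of the first $n$ rewards or costs of $a$ or $a^*$ differs from its expectation by at least $w(n,k)$. This has probability at most $8\cdot2^{k+1}e^{-4(k+1)}$. Let $F$ be the largest value of $2^{k+2}$ over the faulty stages, or $0$ if there are none. Then $E[F]=O(1)$.

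In a round $u\in[F,t]$, neither $k_a(u)$ nor $k_{a^*}(u)$ is faulty, so the index of $a^*$ is at least $\mu^*$. If $a$ is played in that round at a checkpoint $n$, then either $B_a(n)<(\log_2t+2)^2$ or $G_a\le2w(n-1,\log_2t)$. Hence every checkpoint at which $a$ is played up to round $t$ is at most
\[
n_0=\max\left\{F,\ \min\{n:B_a(n)\ge(\log_2t+2)^2\},\ 1+\frac{32(\log_2t+1)}{G_a^2}\right\}.
\]
This number is $\cU$-measurable, and $E[n_0]=O(L/G_a^2+L^2/q_a)$.

Let $M$ be the first checkpoint of $a$ above $n_0$. Then $I_t=a$ implies $N_a(t)<M$. Given $\cU$, each block inside $(n_0,t]$ contains a checkpoint with probability $1/2$, independently of the others. So $\Pr\{M\ge x\mid\cU\}\le4n_0/x$ for $x\le t$, and
\begin{equation}\label{eq:M}
E[\min(M,t)]=O(L^2/G_a^2+L^3/q_a).
\end{equation}

\emph{Step 2: the last refresh.}
Let $v$ be the last refresh time of $a$ up to round $t$. It is independent of $M$. It lies in a block of length greater than $t/4$, so $\Pr\{v=s\}\le4/t$ for every $s$. In particular,
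\begin{equation}\label{eq:near}
\Pr\{t-v<2M\}\le8E[\min(M,t)]/t.
\end{equation}

\emph{Step 3: the waiting time.}
Condition on $\cU$, on the refresh times of all arms, on all bits of $a$, on the plays before round $v$, and on which counts up to $N_b(v)$ are checkpoints of each arm $b$. Assume $t-v\ge2M$. Fix $n'<M$, let $n$ be the last checkpoint of $a$ not above $n'$, and put $u=t-(n'-n)>v$ and $z=V_{a,n}(t)<\infty$.

Suppose that $I_t=a$ and $N_a(t)=n'$. Then $a$ is played in round $u$ with index $z$, and in all rounds from $u$ to $t$. Its stage is constant on $[v,t]$, so by~(\ref{eq:mono}) its index is at least $z$ throughout $[v,u)$. Let $R_b=[z,\infty]$ for $b<a$ and $R_b=(z,\infty]$ for $b>a$. Every play of $b\ne a$ in $[v,u)$ has its index in $R_b$, and the index of $b$ in round $u$ is not in $R_b$. By Lemma~\ref{lem:count},
\begin{equation}\label{eq:sum}
\sum_{b\ne a}\tau_b=t-v-n'+N_a(v),\qquad
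\tau_b=\min\{i\ge0:V_{b,N_b(v)+i}(u)\notin R_b\}.
\end{equation}
The right side is fixed by the conditioning and is at least $(t-v)/2$.

The plays before round $v$ depend on the checkpoints of $b$ only through those up to $N_b(v)$. So the later checkpoints are conditionally independent across arms, and those of $b$ have their law given its own earlier checkpoints. The count $N_b(v)+\tau_b$ is the first checkpoint of $b$ in a fixed set of counts.

We verify~(\ref{eq:pareto}). A block has at most one checkpoint, and it has none with probability at least $1/2$. Given the earlier checkpoints, a count $x\in[2^l,2^{l+1})$ is therefore a checkpoint with probability at most $2^{-l}\le2/x$. This gives the first inequality. The counts in $[N_b(v)+i,N_b(v)+h)$ meet at most $\log_2(h/i)+2$ blocks. Given the earlier checkpoints, none of these counts is a checkpoint with probability at least $i/(4h)$. This gives the second.

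By Lemma~\ref{lem:pareto}, the equality in~(\ref{eq:sum}) has conditional probability $O(L^2/(t-v+1))$. Sum over $n'<M\le t$, average over $v$ using Step 2, and add~(\ref{eq:near}). This yields
\[
\Pr\{I_t=a\}=O(L^3/t)\,E[\min(M,t)],
\]
and~(\ref{eq:M}) proves the first claim. For the second, use
\begin{equation}\label{eq:gapfree}
E[G_{I_t}]\le\epsilon+\sum_{a:\,G_a>\epsilon}G_a\Pr\{I_t=a\}
\end{equation}
with $\epsilon=\sqrt{cKL^5/t}$.
\end{IEEEproof}

\section{Doubly Optimistic Algorithm}
\label{sec:do}

We now study the standard index, which has no checkpoints and extracts no bits. In this section $X_{a,n}\sim N(\mu_a,1)$ and $Y_{a,n}\sim N(C_a,1)$, all independent.

\subsection{Algorithm}

Fix $\alpha>16$ and let $\beta_u=\sqrt{\alpha\log u}$. Call the count $n$ of arm $a$ \emph{eligible} in round $u$ if $\bar Y_{a,n}-\beta_u/\sqrt n\le C$. An arm is eligible if its current count is. Define
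\begin{equation}\label{eq:do}
U_{a,n}(u)=\bar X_{a,n}+\frac{\beta_u}{\sqrt n},\qquad
V_{a,n}(u)=\begin{cases}U_{a,n}(u)&\text{if $n$ is eligible in round $u$,}\\-\infty&\text{otherwise.}\end{cases}
\end{equation}

\noindent\textbf{The Doubly Optimistic (DO) algorithm}
\begin{itemize}
\item[1.] \textbf{Initialization:} Play each arm once.
\item[2.] \textbf{Loop:} In each round $t>K$, play the arm with the largest index $V_{a,N_a(t)}(t)$ given by~(\ref{eq:do}).
\end{itemize}

\subsection{Convergence}

\begin{thm}\label{thm:do}
There are an absolute constant $p$ and a constant $c_\alpha$ such that, for every instance, every $t\ge3$ with $t\ge KL^2$ and every $a\notin A_f^*$, DO satisfies
\[
\Pr\{I_t=a\}\le c_\alpha L^p\,\frac{\sqrt K}{t\,G_a^2},\qquad
E[G_{I_t}]\le c_\alpha L^p\,\frac{K^{3/4}}{\sqrt t}.
\]
In particular, DO is asymptotically optimal.
\end{thm}
\medskip

Let $W_u$ be the index of the arm played in round $u>K$. The proof traces a play of $a$ with count about $m$ back to a round $u$ in which $a$ was played at an approximate running minimum of $W$. A given round has this property with probability $\widetilde O(\sqrt{Km}/t)$. Afterwards $W$ falls below $W_u$ within $O(\sqrt m)$ rounds on average.

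We may assume that $t$ is large in terms of $\alpha$. Constants in $O(\cdot)$, and the positive constants denoted by $c$, may depend on $\alpha$. We write $x\lesssim y$ if $x=O(L^{p'}y)$ for an absolute constant $p'$. Put $\beta=\beta_t$ and $t_0=\lceil t/2\rceil$. For $t/4\le u\le t$ we have $\beta_u=(1-o(1))\beta$ and $\beta_{u+1}-\beta_u=O(1/(\beta t))\le1/t$.

\subsubsection{Preliminaries}

Let $\xi_{b,n}=X_{b,n}-\mu_b$ and $\xi'_{b,n}=C_b-Y_{b,n}$, with partial sums $S_{b,n}$ and $S'_{b,n}$. For real $z$, the inequality $V_{b,n}(u)\ge z$ means that
\begin{equation}\label{eq:two}
S_{b,n}+\beta_u\sqrt n-n(z-\mu_b)\ge0\quad\text{and}\quad S'_{b,n}+\beta_u\sqrt n-n(C_b-C)\ge0.
\end{equation}
We call the two left sides the \emph{slacks}, and $z-\mu_b$ and $C_b-C$ their \emph{slopes}.

Choose $\gamma<1/2$ with $\gamma^2\alpha>4$. Call $(b,n)$ \emph{regular} if both walks of $b$ satisfy $|S_n|\le\gamma\beta\sqrt n$ and $|S_n-S_{n'}|\le\beta\sqrt{n-n'}$ for all $0\le n'<n$. Let $\cE$ be the event that all $(b,n)$ with $n\le2t$ are regular. For fixed $\theta>1$, Doob's inequality on the ranges $[\theta^l,\theta^{l+1})$ shows that a walk violates the first condition with probability $O(L)\,t^{-\gamma^2\alpha/(2\theta)}$. It violates the second with probability $O(t^{2-\alpha/2})$. Taking $\theta$ close to $1$ gives $\Pr(\cE^c)=O(K/t^2)=O(1/t)$.

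For regular $(b,n)$ and $t/4\le u\le t$,
\begin{equation}\label{eq:F1}
\frac{\beta}{2\sqrt n}\le U_{b,n}(u)-\mu_b\le\frac{2\beta}{\sqrt n},
\end{equation}
\begin{equation}\label{eq:F2}
C_b-C\le\frac{\beta}{2\sqrt n}\ \Longrightarrow\ \text{$n$ is eligible in round $u$}\ \Longrightarrow\ C_b-C\le\frac{2\beta}{\sqrt n}.
\end{equation}
Consequently, on $\cE$,
\begin{equation}\label{eq:F3}
\mu^*\le W_u\le9\quad\text{and}\quad G_{I_u}^2N_{I_u}(u)\le4\beta^2\qquad(t_0\le u\le t).
\end{equation}
Only $W_u\le9$ needs comment. As $t\ge KL^2$, some round in $[t/4,t/2]$ plays an arm with count at least $4\beta^2$, and thus with index at most $2$. An arm with count below $\beta^2/16$ would have been eligible with a larger index. So all counts are at least $\beta^2/16$ from then on, and~(\ref{eq:F1}) applies.

\begin{lem}\label{lem:walk}
Let $S_i=\xi_1+\dots+\xi_i$ be a standard Gaussian random walk.

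(a) For $x,\delta\ge0$ and $1\le h\le t$,
\[
\Pr\{S_i\le x+\delta i\text{ for all }i\le h\}=O\bigl((\beta+x)(h^{-1/2}+\delta)\bigr).
\]

(b) Fix $1\le i\le t$. Suppose that $g(0)\le0$ and that all increments of $g$ are at most $\delta=2\beta/\sqrt i$. Then $\tau=\min\{l:S_l<g(l)\}$ satisfies $\Pr\{\tau=i\mid\tau\ge i\}\lesssim1/i$.
\end{lem}
\begin{IEEEproof}
(a) Embed the walk in a Brownian motion. Except with probability $he^{-2\beta^2}$, the motion exceeds the linear interpolation of the walk by at most $\beta$. Let $x'=(x+\beta)/\sqrt h$ and $\delta'=\delta\sqrt h$, and let $\Phi$ be the normal distribution function. The motion stays below the line $r\mapsto x+\beta+\delta r$ on $[0,h]$ with probability
\[
\Phi(\delta'+x')-e^{-2\delta'x'}\Phi(\delta'-x')\le x'(1+2\delta').
\]

(b) Let $h=\lfloor i/(4\beta^2)\rfloor$. We may assume $h\ge1$, and then $\delta\le h^{-1/2}$. The event $\tau=i$ implies
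\[
\tau>i-2h,\qquad0\le S_{i-1}-g(i-1)\le\delta+|\xi_i|,\qquad S_i-S_{i-l}\le\delta l\ \text{ for all }l\le h.
\]
Given the first $i-2h$ and the last $h$ steps, the second event has probability at most $(1+|\xi_i|)/\sqrt h$. Given $\xi_i$, the third has probability $O((\beta+|\xi_i|)/\sqrt h)$, by (a) for the reversed walk. Thus $\Pr\{\tau=i\}=O(\beta/h)\Pr\{\tau>i-2h\}$.

The event that $S_l-S_{i-3h}\ge3\sqrt h$ for all $l\in[i-2h,i]$ has probability at least $c$. Together with $\tau>i-2h$ it implies $\tau>i$. Both events are increasing in the independent steps, so they are positively correlated by Harris' inequality~\cite{harris}. Hence $\Pr\{\tau\ge i\}\ge c\Pr\{\tau>i-2h\}$.
\end{IEEEproof}

We use two filtrations. Let $\cF_s$ be generated by the plays and observations before round $s$. Let $\cG_u$ be generated by $I_1,\dots,I_u$ and the observations $(b,n)$ with $n<N_b(u+1)$. Thus $\cG_u$ determines $W_v$ for $v\le u$, but hides the latest observation of every arm. Let $\cE_u\in\cG_u$ be the event that all $(b,n)$ with $n<N_b(u+1)$ are regular.

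A \emph{down-set} of $\mathbb R^2$ is a set that is closed under decreasing either coordinate. Call $(\xi,\xi')$ \emph{truncated} if it is a standard Gaussian vector conditioned on a down-set.

\begin{lem}\label{lem:hidden}
Let $u\ge K$. Given $\cG_u$, the unrevealed observations are independent. For each $b$, the noise of observation $N_b(u+1)$ is truncated, and the later ones keep their original law. Given one coordinate of a truncated vector, the density $f$ and the distribution function $F$ of the other satisfy
\begin{equation}\label{eq:dens}
f(x)\le(1+|x|)F(x)\le1+|x|.
\end{equation}
\end{lem}
\begin{IEEEproof}
Fix a sequence of plays up to round $u$. It determines which observations are revealed, and the index $W_v$ of each play is a function of these. Up to a null set, DO produces the sequence exactly when $V_{b,N_b(v)}(v)\le W_v$ for all $b$ and all $v\in(K,u]$, and arm 1 is played whenever $W_v=-\infty$. Each inequality involves at most one unrevealed observation, namely observation $N_b(u+1)$ of $b$, and confines its noise to a down-set. This proves the first two claims. Given one coordinate, the other is a standard normal conditioned to lie below a threshold. On its support, $f/F=\Phi'/\Phi\le1+|x|$.
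\end{IEEEproof}

We also use the following consequence. Starting from $\cG_u$, inspect the unrevealed observations of $b$ in order. Stop at the first one whose noise lies in a down-set specified by its predecessors, and reveal only those predecessors. The noise at which we stop is again truncated, because down-sets are closed under intersection. The later observations keep their original law.

\subsubsection{Two estimates for the leading index}

For $K<s\le u\le t$ and real $y$, define the passage event
\[
P(s,u,y)=\cE_{u-1}\cap\{W_v\ge y\text{ for all }v\in[s,u),\ W_u<y\}.
\]

\begin{lem}\label{lem:passage}
For $y\le9$,
\[
\Pr(P(s,u,y)\mid\cF_s)\lesssim\frac{\sqrt K}{u-s+1}.
\]
The same bound holds if we also condition on the next $h$ observations of one arm, for any $h\le(u-s)/2$.
\end{lem}
\begin{IEEEproof}
Let $j=u-s$; we may assume $j\ge1$. Put $\tau_b=\min\{i\ge0:V_{b,N_b(s)+i}(u)<y\}$. These variables are independent given $\cF_s$, and by Lemma~\ref{lem:count} their sum is $j$ on $P(s,u,y)$.

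Call $i\in[1,t]$ \emph{admissible} for $b$ if both slopes of $b$ at level $y$ are at most $2\beta/\sqrt i$. On $P(s,u,y)$ every positive $\tau_b$ is admissible, because the count $N_b(s)+\tau_b-1\ge\tau_b$ is regular and satisfies~(\ref{eq:two}). If $\tau_b$ is positive and not admissible, replace it by an independent uniform variable on $\{t+1,\dots,2t\}$. This changes nothing on $P(s,u,y)$.

For admissible $i$, Lemma~\ref{lem:walk}(b) applied to the two independent walks gives $\Pr\{\tau_b=i\mid\tau_b\ge i\}\lesssim1/i$. This probability is also at most $1-c$, since a step with both noises above $9$ preserves~(\ref{eq:two}). So, for $1\le l\le t$, the atoms of $\tau_b$ given $\tau_b\ge l$ are at most some $p_l$ with $p_l\lesssim1/l$ and $p_l\le1-c$.

Let $A_l=\{b:\tau_b\ge l\}$. If the sum is $j$, then $j\le\sum_ll|A_l|$, where $l$ ranges over the powers of two up to $t$. Hence $l|A_l|\ge j/(2L)$ for one such $l$. Kesten's inequality~\cite{kesten} states that a sum of $k$ independent integer variables, each with atoms at most $p<1$, has atoms $O(p/\sqrt{k(1-p)})$. Condition on $A_l$ and on the variables outside $A_l$. When $l|A_l|\ge j/(2L)$, the sum equals $j$ with probability
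\[
\lesssim\frac{1}{l\sqrt{|A_l|}}=\frac{\sqrt{|A_l|}}{l|A_l|}\lesssim\frac{\sqrt K}{j}.
\]
Summing over $l$ proves the first claim.

Given $h$ more observations of $b$, either $\tau_b\le h$ is known or $\tau_b-h$ is a passage time of the same form. The remaining sum must then equal a known number that is at least $j/2$, and the same proof applies.
\end{IEEEproof}

\begin{lem}\label{lem:return}
Let $t_0\le u\le t$. On $\cE_u\cap\{W_u>-\infty\}$,
\[
\Pr\bigl(\cE\cap\{W_v\ge W_u\text{ for all }v\in[u,t]\}\mid\cG_u\bigr)=O\left(\frac{\sqrt{N_{I_u}(u)}}{t-u+1}\right).
\]
\end{lem}
\begin{IEEEproof}
Put $z=W_u$. For $v\in[u,t]$ let
\[
n_b(v)=\min\{n\ge N_b(u+1):V_{b,n}(v)<z\},\qquad Z_v=\sum_bn_b(v)-v+1.
\]
If $W\ge z$ throughout $[u,v]$, then $N_b(v+1)\le n_b(v)$ for all $b$, and so $Z_v\ge1$. We show that $Z$ has negative drift.

Suppose first that $(b,n)$ is regular and that one of its slacks in round $v$ lies in $[0,1]$. The corresponding slope is at least $(\beta_v-\gamma\beta-1)/\sqrt n$, while each further increment of $\beta_v\sqrt n$ is at most $\beta_v/(2\sqrt n)$. Since $\gamma<1/2$, this slack has drift at most $-\delta$ in the count, where $\delta=c\beta/\sqrt n$. A walk with $N(-\delta,1)$ steps has mean undershoot at most $1+\delta$. By Wald's identity, the expected number of observations until the slack becomes negative is at most
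\begin{equation}\label{eq:wald}
(2+\delta)/\delta=O(1+\sqrt n/\beta).
\end{equation}
The arm $I_u$ has reward slack zero in round $u$, and $n_b(u)=N_b(u)$ almost surely for every other arm. Hence $E[Z_u\mid\cG_u]=O(\sqrt{N_{I_u}(u)})$.

Now condition on $\cG_u$, on all $n_b(v)$, and on the observations of each $b$ numbered below $n=n_b(v)$. The noise of observation $n$ is truncated. For $n_b(v+1)>n$, some slack must be negative in round $v$ and nonnegative in round $v+1$. That slack then lies in $[0,x]$, where
\[
x=(\beta_{v+1}-\beta_v)\sqrt n=O\bigl(\sqrt n/(\beta t)\bigr).
\]
By~(\ref{eq:dens}), this happens with $(b,n)$ regular with probability $O(\beta x)=O(\sqrt n/t)$. Suppose that $Z_v\le t$, so that $\sum_bn_b(v)\le2t$ and $x\le1$. By~(\ref{eq:wald}), the expected total increase of the $n_b$ at regular counts is
\[
\sum_bO\left(\frac{\sqrt{n_b(v)}}{t}+\frac{n_b(v)}{\beta t}\right)=O\left(\sqrt{\frac Kt}+\frac1\beta\right)\le\frac12.
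\]

Stop the process $Z_v+(v-u)/2$ when $Z_v=0$, $Z_v>t$ or $v=t$. Send it to zero if, before that, some $n_b$ moves past an irregular count. Since $Z$ falls by at most one per round, the result is a nonnegative supermartingale. On the event in the lemma, its final value is at least $(t-u+1)/2$. Markov's inequality completes the proof.
\end{IEEEproof}

\subsubsection{Proof of Theorem~\ref{thm:do}}

We show that, for every arm $a$ and every $1\le m\le t$,
\begin{equation}\label{eq:main}
\Pr\bigl(\cE\cap\{I_t=a,\ m\le N_a(t)<2m\}\bigr)\lesssim\frac{\sqrt K\,m}{t}.
\end{equation}
By~(\ref{eq:F3}), summing over the powers of two $m\le4\beta^2/G_a^2$ gives the first bound of the theorem. The second follows from~(\ref{eq:gapfree}) with $\epsilon=K^{3/4}/\sqrt t$.

\emph{Step 1: tracing the play back.}
Put $d=16/(t\sqrt m)$. For $n\ge m/256$, the value $U_{a,n}$ grows by at most $d$ per round on $[t_0,t]$. For $u\in[t_0,t]$, let $O_u\in\cG_u$ be the event that
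\begin{itemize}
\item $\cE_u$ holds, $I_u=a$, and $m/16\le N_a(u)<2m$;
\item $0\le W_r\le9$ for all $r\in[t_0,u]$;
\item $W_u\le W_r+d(u-r)$ for every $r\in[t_0,u)$ such that $a$ is eligible throughout $[r,u]$.
\end{itemize}
We claim that the event in~(\ref{eq:main}) implies, for some $u$, that $O_u$ holds and $W\ge W_u$ throughout $[u,t]$.

Let $J$ be the longest interval in $[t_0,t]$ that ends at $t$ and on which $a$ is eligible. Among the plays of $a$ in $J$ with count at least $m/256$, choose the round $u$ that minimizes $W_u-du$. Then $W_u\le W_t$, so~(\ref{eq:F1}) gives $N_a(u)\ge m/16$, and hence $W_u\le\mu_a+8\beta/\sqrt m$. Let $r\in J$. If $N_a(r)<m/256$, then $W_r\ge\mu_a+8\beta/\sqrt m\ge W_u$. Otherwise, let $r'\ge r$ be the next play of $a$. Then
\[
W_r\ge U_{a,N_a(r)}(r)\ge W_{r'}-d(r'-r)\ge W_u+d(r-u).
\]
Together with~(\ref{eq:F3}), this proves the claim.

By Lemma~\ref{lem:return}, the left side of~(\ref{eq:main}) is $O(\sum_u\Pr(O_u)\sqrt m/(t-u+1))$. Since $\sum_u[(u-t_0+1)(t-u+1)]^{-1}=O(L/t)$, it suffices to prove
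\begin{equation}\label{eq:open}
\Pr(O_u)\lesssim\frac{\sqrt{Km}}{u-t_0+1}.
\end{equation}

\emph{Step 2: from a play at level $y$ to a passage below $y$.}
Let $\cH$ be generated by $\cG_{u-1}$ and all rewards and costs except the reward numbered $N_a(u)$ of arm $a$. Write $U=U_{a,N_a(u)}(u)$. For an event $O\subseteq O_u$, let $B$ be the $\cH$-measurable set of values of $U$ that are consistent with $\cH$ and for which $O$ occurs. At these values the hidden noise lies in $[-\beta,\beta]$, and it enters $U$ with a coefficient of at least $1/(2m)$. By~(\ref{eq:dens}),
\begin{equation}\label{eq:level}
\Pr(O)\le2m(1+\beta)\int\Pr\{y\in B,\ U<y\}\,dy.
\end{equation}
If $y\in B$, then the indices of the other arms in round $u$ are at most $y$, and the past satisfies the conditions of $O$ with $y$ in place of $W_u$. So, outside a null set, the event inside the integral implies $W_u<y$.

\emph{Step 3: three cases.}
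On $O_u$, let $r$ be the last round in $[t_0,u)$ in which $a$ is ineligible or $W_r<W_u$. We split $O_u$ into cases and apply~(\ref{eq:level}) to each.

\emph{Case 1: there is no such $r$.} Then $B\subseteq[\mu_a,\mu_a+8\beta/\sqrt m]$, and the event in the integral implies $P(t_0,u,y)$. By Lemma~\ref{lem:passage}, this case has probability $\lesssim\sqrt{Km}/(u-t_0+1)$.

For the other two cases, fix the power of two $j$ with $j\le u-r<2j$. Put $s=u-j+1$ and $r_0=\max(t_0,u-2j)$, so that $r_0\le r<s\le u$. The event in the integral now implies $P(s,u,y)$.

\emph{Case 2: $a$ is eligible in round $r$.} Let $\underline W$ be the minimum of $W_{r'}$ over the rounds $r'\in[r_0,s)$ such that $a$ is eligible throughout $[r',s)$. It is measurable with respect to both $\cF_s$ and $\cH$. The round $r$ is among these rounds, so the definition of $O_u$ gives $B\subseteq[\underline W,\underline W+2dj]$. By~(\ref{eq:level}) and Lemma~\ref{lem:passage}, the probability is
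\[
\lesssim m\cdot dj\cdot\frac{\sqrt K}{j}\lesssim\frac{\sqrt{Km}}{t}.
\]

\emph{Case 3: $a$ is ineligible in round $r$.} Let $n^*$ be the first count, from $N_a(r_0)$ on, that is ineligible in round $r_0$. Put $n=N_a(s)$. Then $n^*\le N_a(r)\le n$. Applying~(\ref{eq:F2}) to $n^*$ and to $N_a(u)$ gives
\[
\frac{\beta}{2\sqrt{n^*}}<C_a-C\le\frac{8\beta}{\sqrt m}.
\]
In particular $C_a>C$ and $n^*>m/256$.

Let $i=N_a(u)-n$. Split the case further according to the largest $h\in\{0,1,2,4,\dots\}$ with $h\le i/2$. Then $h\le\min(m,(u-s)/2)$ and $i+1\le4(h+1)$. By regularity, and since $n>m/256$ and $i<2m$, every $y\in B$ lies within $O(\beta\sqrt{h+1}/m)$ of
\[
y_0=\mu_a+S_{a,n-1}/n+\beta_u/\sqrt n.
\]
This number is measurable with respect to both $\cF_s$ and $\cH$.

All counts from $n^*$ to $N_a(u)$ were played with a finite index in $[r_0,u]$. So $B\ne\emptyset$ implies $n^*\le n$ and the event
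\[
R=\{m/256<n^*<2m,\ |\xi'_{a,n^*}|\le\beta,\ \text{and }n^*,\dots,n^*+h\text{ are eligible in round }u\}.
\]
On $R$, the cost slack of $n^*$ in round $u$ lies in $[0,x]$, where $x=2j\sqrt{2m}/t$. Starting from $\cG_{r_0-1}$, reveal the observations of $a$ before $n^*$. The noise of observation $n^*$ is truncated. By~(\ref{eq:dens}), the conditions of $R$ on that observation hold with probability at most $\min(1,(1+\beta)x)$. The slack then has drift at most $16\beta/\sqrt m$, and it must stay nonnegative for $h$ more steps. Lemma~\ref{lem:walk}(a) gives
\[
\Pr(R)\lesssim\min(1,x)\,\frac{1+x}{\sqrt{h+1}}\lesssim\frac{j\sqrt m}{t\sqrt{h+1}}.
\]
The event $R\cap\{n^*\le n\}$ is determined by $\cF_s$ and the next $h$ observations of $a$. By~(\ref{eq:level}) and the second part of Lemma~\ref{lem:passage}, the probability of this case is
\[
\lesssim m\cdot\frac{\sqrt{h+1}}{m}\cdot\frac{j\sqrt m}{t\sqrt{h+1}}\cdot\frac{\sqrt K}{j}=\frac{\sqrt{Km}}{t}.
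\]

There are $O(L^2)$ choices of $(j,h)$. This proves~(\ref{eq:open}), and with it the theorem. \hfill$\blacksquare$

\subsection{Example}

The next instance shows that the factor $\sqrt K$ in Theorem~\ref{thm:do} is necessary.

\begin{thm}\label{thm:lower}
Let $t$ be sufficiently large in terms of $\alpha$, and let $L^5\le K\le t^{2/3}$. There are an instance, a round $u\in[t/200,t]$ and a number $\Delta\ge K^{3/4}/(2L\sqrt t)$ such that DO satisfies
\[
\Pr\{G_{I_u}=\Delta\}\ge1/2000.
\]
Hence $E[G_{I_u}]=\Omega(K^{3/4}/(L\sqrt t))$, and some arm has $\Pr\{I_u=a\}=\Omega(\sqrt K/(L^2tG_a^2))$.
\end{thm}
\begin{IEEEproof}
Put
\[
M=2t/K,\quad\eta=\beta\sqrt{3/M},\quad g=\lceil L^2\sqrt K\rceil,\quad w=gM,\quad\Delta=\sqrt{K/w}.
\]
Then $\eta$, $\Delta$ and $g/K$ are $o(1)$, and $\Delta$ satisfies the stated lower bound. Let $C=1/2$. The instance has $k$ \emph{decoys}, with reward mean $1$ and cost mean $C+\eta$, where $k\in[K/4,K/2]$ is chosen below. The other arms, which include arm 1, have cost mean $0$. One of them has reward mean $\Delta$. The rest have reward mean $0$, and hence loss $\Delta$.

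For $u\in[\sqrt t,t]$ we have $\beta/\sqrt2\le\beta_u\le\beta$. So~(\ref{eq:F1}) and~(\ref{eq:F2}) hold in this range with the constants $1/5$ and $3/2$ in place of $1/2$ and $2$. Let $\tau_b(u)$ be the first count of decoy $b$ that is ineligible in round $u$. After initialization a decoy is played only when eligible, so $N_b(u)\le\tau_b(u)$. On $\cE$ we have $M/75\le\tau_b(u)\le M$. Thus $f(u)=E[\min(\tau_b(u),M)]$, which does not depend on $k$, lies in $[M/100,M]$.

Let $u(k)$ be the first round $u\ge\sqrt t$ with $u\ge kf(u)$. It is nondecreasing in $k$, and it lies in $[t/200,t]$ for $k\in[K/4,K/2]$. This range contains at least $K/(16g)$ consecutive intervals of length $2g$ with integer endpoints. So we can choose $k$, with $k\pm g$ in the range, such that $u_1=u(k-g)$ and $u_2=u(k+g)$ satisfy $u_2-u_1\le16gt/K=8w$.

By Hoeffding's inequality, with probability $1-o(1)$ the event $\cE$ holds and
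\[
\Bigl|\sum_b\tau_b(u)-kf(u)\Bigr|\le M\sqrt{KL}=o(w)\qquad\text{for all }u\in[\sqrt t,t].
\]
We work on this event.

In a round $u\in[\sqrt t,u_1)$ after initialization, $u<(k-g)f(u)<\sum_b\tau_b(u)$. So some decoy is eligible and $W_u\ge1$. A feasible arm can then be played only with count at most $9\beta^2$. Before round $u_1$, the feasible arms therefore receive at most $\sqrt t+K(9\beta^2+1)=o(w)$ plays. Before round $u_2$ they receive at least
\[
u_2-1-\sum_b\tau_b(u_2)\ge gf(u_2)-o(w)\ge w/100-o(w)
\]
plays, and at most $8w+o(w)$.

Throughout $[u_1,u_2)$, some arm with reward mean $0$ therefore has count at most $20w/K$, and thus index at least $\beta\Delta/23$. The optimal arm can beat it only while its own count is $O(\Delta^{-2})=o(w)$. So at least $w/200$ of the at most $8w$ rounds in $[u_1,u_2)$ play an arm of loss $\Delta$. Averaging over these rounds gives the first claim. For the last claim, one of these arms is played with probability at least $1/(2000K)$, and $1/K\ge\sqrt K/(4L^2t\Delta^2)$.
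\end{IEEEproof}

\section{Concluding Remark}

A single deterministic index can solve CMAB in every round without the optimal value. When the $q_a$ are bounded away from zero, it does so at the best possible rate up to logarithms, both for a fixed instance and in the worst case. Good cumulative regret is not enough for this. On Gaussian instances, DO and CLO both have worst-case average loss $\widetilde O(\sqrt{K/t})$. Up to logarithms, CLO keeps its expected loss below $\epsilon$ from round $K/\epsilon^2$ on, whereas DO may need $K^{3/2}/\epsilon^2$ rounds.

We have not optimized the logarithmic factors. It remains open whether one index can attain the Lai--Robbins constant round by round in CMAB together with the minimax rate. The proof of Theorem~\ref{thm:do} uses the Gaussian density and the condition $\alpha>16$. The worst-case every-round loss of DO for discrete observations, or for smaller $\alpha$, is also open.

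\end{document}
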